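# CONDITIONS FOR UNIQUENESS OF LEAST SQUARES SOLUTIONS IN CANDECOMP/PARAFAC AND INDSCAL WITH RANDOM DATA

Claude

*Autonomous unpublished manuscript*

Almost sure uniqueness theorems for Candecomp/Parafac and Indscal take the component matrices to be random. In applications the data are random, and the component matrices minimize a loss function. For a real nonlinear model, such minimizers can fall in a null set with positive probability. We prove that this does not happen in Candecomp/Parafac or Indscal, provided that the data have a density and the number of components $R$ satisfies an explicit bound. With probability 1, every local minimizer is then essentially unique and has a positive definite Hessian after normalization, and there is at most one global minimizer up to permutation and scaling. Existence of a minimizer is not asserted. For $I\times J\times K$ arrays with $K\ge R$, the bounds are best possible. They are $R\le (I-1)(J-1)$ for Candecomp/Parafac with $I,J\ge3$, and $R\le I(I-1)/2$ for Indscal with $I\ge4$. For $K<R$ we obtain sufficient conditions, which for Candecomp/Parafac cover the whole range of Kruskal's condition.

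Key words: Candecomp, Parafac, Indscal, three-way arrays, uniqueness, least squares, local minima.

## 1. Introduction

Candecomp/Parafac (CP), due to Carroll and Chang (1970) and Harshman (1970), approximates a real $I\times J\times K$ array $\underline{\mathbf X}$ by a sum of $R$ outer products. Let $\theta=(\mathbf A,\mathbf B,\mathbf C)$ collect the component matrices, of orders $I\times R$, $J\times R$ and $K\times R$. The fitted array and the loss are

$$T(\theta)=\sum_{r=1}^R \mathbf a_r\circ\mathbf b_r\circ\mathbf c_r,\qquad \ell(\theta)=\|\underline{\mathbf X}-T(\theta)\|^2. \tag{1}$$

In Indscal, the $K$ slices of $\underline{\mathbf X}$ are symmetric and $\mathbf B=\mathbf A$. Throughout, $I,J,K,R\ge2$, no sign constraints are imposed, and the columns of $\mathbf A$ and $\mathbf B$ have unit length. The admissible $\theta$ then form a smooth manifold $\Theta$. We call $\theta$ *essentially unique* if every $\theta'$ with $T(\theta')=T(\theta)$ arises from $\theta$ by permuting components and reversing signs of columns.

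The classical sufficient condition for essential uniqueness is that of Kruskal (1977),

$$k_A+k_B+k_C\ge 2R+2, \tag{2}$$

where the k-rank $k_A$ is the largest $k$ such that any $k$ columns of $\mathbf A$ are independent. Later work has concentrated on *generic uniqueness*, that is, essential uniqueness of all $\theta$ outside a null set. For $K\ge R$, De Lathauwer (2006) and Stegeman, Ten Berge, and De Lathauwer (2006) studied the CP bound $R(R-1)\le I(I-1)J(J-1)/2$. The latter authors also proposed an Indscal bound, which simplifies to $R(R-1)\le I^2(I^2-1)/6$. Generic uniqueness is now known in larger ranges; see Chiantini and Ottaviani (2012), Bocci, Chiantini, and Ottaviani (2014), and Domanov and De Lathauwer (2015).

A data analyst, however, does not sample $\theta$, but obtains it by minimizing (1). Stegeman et al. (2006) connect the two settings by suggesting that solutions produced by an algorithm can usually be treated as draws from a continuous distribution. This step needs proof, because it fails for other generically unique models. For example, the model

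$$(t,s)\mapsto (t^2,\;t^3,\;t^2\cos s,\;t^2\sin s)$$

determines $t$ and the angle $s$ whenever $t\neq0$. Yet every data point near $(-1,0,0,0)$ is fitted best by $t=0$, where $s$ is arbitrary.

The closest earlier result is that of Qi, Michałek, and Lim (2020). Over the complex numbers, they prove that the best approximation of a general data point avoids any given proper subvariety of an irreducible model. They also show that the real analogue is false, by means of a cusp, of which our example is a variant. Over the reals, the best fitting *array* is almost surely unique when it exists (Friedland & Stawiska, 2016), but this says nothing about its decomposition. Qi, Comon, and Lim (2016) ask about the decomposition for nonnegative CP. For general $R$, their answer assumes that the approximation is not a boundary point. Evert and De Lathauwer (2022) give guarantees for data that lie close to a suitable low-rank array.

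In this paper we justify the step for real CP and Indscal, with no assumption that the model fits well. Put

$$p=\min(K,R),\qquad m=R-p+1 .$$

For CP we assume:

(C1) $\underline{\mathbf X}$ has a density on $\mathbb R^{I\times J\times K}$;

(C2) either (a) $m<\min(I,J)$ and $p\le (I-m)(J-m)$, or (b) $\min(I,J)=2$ and $R=\max(I,J)\le K$.

For Indscal we assume:

(D1) $\underline{\mathbf X}$ has a density on the space of $I\times I\times K$ arrays with symmetric slices;

(D2) either (a) $m<I$ and $p\le (I-m)(I-m+1)/2$, or (b) $R\le K$ and $(I,R)$ is $(2,2)$ or $(3,4)$.

Under these assumptions we prove that, for any fixed null set in $\Theta$, almost surely no local minimizer of (1) lies in that set. Thus every almost sure statement about random component matrices also holds for fitted ones. In particular, all local minimizers are essentially unique. For $K\ge R$, we also show that (C2) and (D2) are necessary.

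Condition (C2a) is the generic uniqueness bound of Domanov and De Lathauwer (2015, Proposition 1.6 and Corollary 1.7). For $K\ge R$, condition (C2) reads

$$R\le\max\{(I-1)(J-1),\,I,\,J\}. \tag{3}$$

In that case (C2) and (D2) contain the two ranges of Stegeman et al. (2006). If the CP modes are ordered so that $I\le J\le K$, then (C2) also holds whenever (2) can be satisfied. For $K\ge R$, this is because (2) forces $R\le I+J-2$. For $K<R$, condition (2) makes $I-m$ and $J-m$ at least 2, with sum at least $K$. For $n\times n\times n$ arrays, (C2) allows $R\le 2n-1-\sqrt n$, whereas (2) allows $R\le 3n/2-1$.

We write $\mathcal V$ for the space of $I\times J$ matrices, with the trace inner product $\langle\cdot,\cdot\rangle$, and $d$ for its dimension. The array $\mathbf Y\circ\mathbf c$ has slices $c_k\mathbf Y$. For an array with slices $\mathbf Y_k$, we put $\underline{\mathbf Y}[\mathbf f]=\sum_k f_k\mathbf Y_k$. The number of nonzero elements of $\mathbf x$ is $\omega(\mathbf x)$. We use the following standard fact.

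**Lemma 1.** *Let finitely many matrices be given whose elements are polynomials in $\theta$. Then $\Theta$ is a finite disjoint union of smooth submanifolds $W$, on each of which these matrices and the derivative of $T|_W$ have constant rank.*

Indeed, a semialgebraic set is a finite disjoint union of connected semialgebraic analytic manifolds (Bochnak, Coste, & Roy, 1998, Section 2.9). On each of these, the points where one of the ranks is below its maximum form a closed semialgebraic subset of smaller dimension. Induction on the dimension gives the lemma.

## 2. Almost Sure Uniqueness of Fitted Candecomp/Parafac Solutions

We first describe the derivative $dT$. Put $\mathbf G_r=\mathbf a_r\mathbf b_r^T$, and let

$$\mathcal T_r=\{\mathbf u\mathbf b_r^T+\mathbf a_r\mathbf v^T:\ \mathbf u\in\mathbb R^I,\ \mathbf v\in\mathbb R^J\} \tag{4}$$

be the tangent space to the rank-1 matrices at $\mathbf G_r$. For $S\subseteq\{1,\dots,R\}$, put $\mathcal T_S=\sum_{r\in S}\mathcal T_r$. Let $\mathcal A_S$, $\mathcal B_S$ and $\mathcal L_S$ be the spans of the $\mathbf a_r$, the $\mathbf b_r$ and the $\mathbf G_r$ with $r\in S$. The span of all $\mathbf G_r$ is $\mathcal L$, and the span of the slices of $T(\theta)$ is $\mathcal L_0\subseteq\mathcal L$.

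A dot denotes differentiation along a tangent vector $\dot\theta$. Then

$$\dot T=\sum_r(\dot{\mathbf G}_r\circ\mathbf c_r+\mathbf G_r\circ\dot{\mathbf c}_r). \tag{5}$$

The image of $dT$ consists of all arrays $\sum_r(\mathbf V_r\circ\mathbf c_r+\mathbf G_r\circ\mathbf w_r)$ with $\mathbf V_r\in\mathcal T_r$ and $\mathbf w_r\in\mathbb R^K$. The normalization is no restriction here, since multiples of $\mathbf G_r$ can be moved from the first term to the second.

**Theorem 1.** *Suppose* (C1) *and* (C2) *hold, and let $\mathcal N\subset\Theta$ be a fixed set of measure zero. With probability 1:*

(i) *no local minimizer of $\ell$ lies in $\mathcal N$;*

(ii) *every local minimizer is essentially unique;*

(iii) *there are at most finitely many local minimizers, and the Hessian of $\ell$ on $\Theta$ is positive definite at each of them;*

(iv) *any two global minimizers agree up to permutation and signs.*

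The plan of the proof is as follows. Where $dT$ is injective, Sard's theorem does the work. The difficulty is to exclude minimizers at which $dT$ is not injective. Such points are exceptional, but they admit a larger space of residuals, so they need not come from exceptional data. Lemma 2 shows that minimizers almost surely lie in families of parameters that can reproduce every first-order change of the fitted array. Lemmas 3–5 show that this property forces $dT$ to be injective, unless components are redundant. Lemma 6 excludes redundant components. The main step is Lemma 4.

We fix a partition as in Lemma 1 and call its members *strata*. We choose it so that the following are constant on each stratum $W$:

- the ranks of all column submatrices of $\mathbf A$, $\mathbf B$ and $\mathbf C$;
- the dimensions of all spaces $\mathcal L+\mathcal T_S$;
- the ranks of $dT$ and of $d(T|_W)$.

If a matrix has constant rank on $W$, a null vector at one point extends smoothly along $W$, by orthogonal projection onto the null space. We use this fact repeatedly.

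A stratum is called *full* if $d(T|_W)$ and $dT$ have the same rank on it, and hence the same image. Every open stratum is full.

**Lemma 2.** *Under* (C1), *with probability 1 every local minimizer lies in a full stratum.*

*Proof.* Suppose $d(T|_W)$ has rank $q$ and $dT$ has rank $q'>q$ on $W$. By the constant rank theorem, $W$ is covered by countably many charts $(\mathbf s,\mathbf t)$, with $\mathbf s\in\mathbb R^q$, in which $T$ depends only on $\mathbf s$.

Any point sufficiently near a local minimizer, and with the same fitted array, is again a local minimizer. So if $(\mathbf s,\mathbf t)$ is a local minimizer on $\Theta$, then so is $(\mathbf s,\mathbf t')$ for some rational $\mathbf t'$. It follows that $\underline{\mathbf X}=T(\mathbf s,\mathbf t')+\underline{\mathbf E}$, where $\underline{\mathbf E}$ is orthogonal to the image of $dT$ at $(\mathbf s,\mathbf t')$.

For a fixed chart and fixed $\mathbf t'$, these pairs $(\mathbf s,\underline{\mathbf E})$ form a manifold of dimension $q+dK-q'<dK$. The corresponding arrays $\underline{\mathbf X}$ therefore form a null set. There are only countably many choices of stratum, chart and $\mathbf t'$. □

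**Lemma 3.** *Let $\theta$ lie in a full stratum. Let $\mathbf f\in\mathbb R^K$ be nonzero, and put $D=\{r:\mathbf f^T\mathbf c_r\ne0\}$. Then $\mathcal L\subseteq\mathcal L_0+\mathcal T_D$. In particular, $\mathcal L=\mathcal L_0$ if $\operatorname{rank}\mathbf C<K$.*

*Proof.* Extend $\mathbf f$ along the stratum so that it stays orthogonal to $\mathbf c_r$ for $r\notin D$. Differentiating $T[\mathbf f]=\sum_{r\in D}(\mathbf f^T\mathbf c_r)\mathbf G_r$ gives $\dot T[\mathbf f]+T[\dot{\mathbf f}]\in\mathcal T_D$. By fullness, we may take $\dot T=\mathbf G_r\circ\mathbf f$ for any $r$. Since $T[\dot{\mathbf f}]\in\mathcal L_0$, the inclusion follows. If $\operatorname{rank}\mathbf C<K$, we can choose $\mathbf f$ with $D$ empty. □

Let $\theta$ lie in a full stratum $W$. A *motion* is a tangent vector $\dot\theta$ of $W$, together with matrices $\mathbf V_r\in\mathcal T_r$, such that $\dot T=\sum_r\mathbf V_r\circ\mathbf c_r$. Motions form a vector space, and by fullness every choice of $\mathbf V_1,\dots,\mathbf V_R$ occurs. A motion is *supported on* $S$ if $\mathbf V_r=\mathbf O$ for $r\notin S$. This does not require $\dot{\mathbf G}_r=\mathbf O$ for those $r$. By (5), every motion satisfies

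$$\sum_r(\dot{\mathbf G}_r-\mathbf V_r)\circ\mathbf c_r=-\sum_r\mathbf G_r\circ\dot{\mathbf c}_r, \tag{6}$$

and therefore

$$\sum_r(\mathbf g^T\mathbf c_r)(\dot{\mathbf G}_r-\mathbf V_r)\in\mathcal L\qquad\text{for every }\mathbf g\in\mathbb R^K. \tag{7}$$

**Lemma 4.** *Suppose* (C2) *holds, $\theta$ lies in a full stratum, and $\mathbf C$ has rank $p$ and no zero columns. Let $\mathcal H$ be a space of dimension $p-1$ spanned by columns of $\mathbf C$. Put $F=\{r:\mathbf c_r\in\mathcal H\}$ and $D=\{r:\mathbf c_r\notin\mathcal H\}$. Then $\mathcal L_F\cap\mathcal T_D=\{\mathbf O\}$, and hence $\mathcal L\cap\mathcal T_D=\mathcal L_D$.*

*Proof.* We first assume (C2a). Choose $\mathbf f\perp\mathcal H$ such that $\varphi_r=\mathbf f^T\mathbf c_r$ is nonzero exactly for $r\in D$.

Let $S$ be the set of indices that have a nonzero coefficient in some combination $\sum_{r\in F}\mu_r\mathbf G_r$ lying in $\mathcal T_D$. Thus $\mathcal L_F\cap\mathcal T_D\subseteq\mathcal L_S$ and $\mathcal L\cap\mathcal T_D\subseteq\mathcal L_{D\cup S}$. We may assume that $S$ is nonempty.

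Let $N\subseteq F$ index a basis of $\mathcal H$, chosen so that $N\cap S$ indexes a basis of the span of $\{\mathbf c_r:r\in S\}$. The complement $D^+$ of $N$ contains $D$ and has $m$ elements.

Suppose that $M\supseteq D^+$, and that $\mathbf H\in\mathcal V$ is orthogonal to $\mathcal L+\mathcal T_M$. Extend $\mathbf H$ along the stratum so that it keeps this property. Orthogonality to $\mathcal T_s$ means that $\mathbf H^T\mathbf a_s=\mathbf 0$ and $\mathbf H\mathbf b_s=\mathbf 0$. Hence

$$\dot{\mathbf H}^T\mathbf a_s=-\mathbf H^T\dot{\mathbf a}_s,\qquad \dot{\mathbf H}\mathbf b_s=-\mathbf H\dot{\mathbf b}_s\qquad(s\in M). \tag{8}$$

Taking the inner product of $\mathbf H$ with each slice of (6) gives $\sum_r\langle\mathbf H,\dot{\mathbf G}_r-\mathbf V_r\rangle\mathbf c_r=\mathbf 0$. The coefficients with $r\in D^+$ vanish, and the other $\mathbf c_r$ are independent. So all coefficients vanish, and every motion satisfies

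$$\langle\dot{\mathbf H},\mathbf G_r\rangle=-\langle\mathbf H,\dot{\mathbf G}_r\rangle=-\langle\mathbf H,\mathbf V_r\rangle\qquad(r=1,\dots,R). \tag{9}$$

*Step 1. There is a nonzero $\mathbf H$ orthogonal to $\mathcal L+\mathcal T_{D^+\cup S}$.*

By the definition of $S$, there are nonzero numbers $\mu_r$ and vectors $\mathbf u_s,\mathbf v_s$ with

$$\mathbf Z=\sum_{r\in S}\mu_r\mathbf G_r=\sum_{s\in D}\varphi_s(\mathbf u_s\mathbf b_s^T+\mathbf a_s\mathbf v_s^T). \tag{10}$$

For $s\in D$, replace $\mathbf a_s$ and $\mathbf b_s$ by $\mathbf a_s+\varepsilon\mathbf u_s$ and $\mathbf b_s+\varepsilon\mathbf v_s$, and keep the other columns fixed. This auxiliary perturbation need not stay in the stratum.

For every $\varepsilon$, the matrices orthogonal to the perturbed $\mathcal T_{D^+}$ form a space of dimension at least $(I-m)(J-m)\ge p$. Orthogonality to the $\mathbf G_r$ with $r\in N$ adds only $p-1$ equations. We thus have a homogeneous linear system, with coefficients polynomial in $\varepsilon$, that has a nonzero solution for every $\varepsilon$. It therefore has a nonzero polynomial solution. After division by a power of $\varepsilon$, this solution is $\mathbf H+\varepsilon\mathbf H_1+\cdots$ with $\mathbf H\ne\mathbf O$.

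The constant terms give $\mathbf H\perp\mathcal L+\mathcal T_{D^+}$. The linear terms give $\mathbf H_1\perp\mathbf G_r$ for $r\notin D$, and

$$\mathbf H_1^T\mathbf a_s=-\mathbf H^T\mathbf u_s,\qquad\mathbf H_1\mathbf b_s=-\mathbf H\mathbf v_s\qquad(s\in D). \tag{11}$$

In particular, $\mathbf a_s^T\mathbf H_1\mathbf b_s=0$ for $s\in D$. So $\mathbf H_1\perp\mathcal L$.

Extend $\mathbf H$ along the stratum with $M=D^+$, and take a motion supported on a single index $t\in S$. By (9), (10), (8) and (11), in that order,

$$
\begin{aligned}
-\mu_t\langle\mathbf H,\mathbf V_t\rangle=\langle\dot{\mathbf H},\mathbf Z\rangle
&=-\sum_{s\in D}\varphi_s(\mathbf u_s^T\mathbf H\dot{\mathbf b}_s+\dot{\mathbf a}_s^T\mathbf H\mathbf v_s)\\
&=\sum_{s\in D}\varphi_s(\mathbf a_s^T\mathbf H_1\dot{\mathbf b}_s+\dot{\mathbf a}_s^T\mathbf H_1\mathbf b_s)
=\Big\langle\mathbf H_1,\sum_{s\in D}\varphi_s\dot{\mathbf G}_s\Big\rangle .
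\end{aligned}
$$

The last sum lies in $\mathcal L$, by (7) with $\mathbf g=\mathbf f$. Hence the right-hand side is zero. Since $\mathbf V_t\in\mathcal T_t$ is arbitrary, $\mathbf H\perp\mathcal T_t$. This completes Step 1.

From now on, let $M=D^+\cup S$, and extend $\mathbf H$ accordingly. Define

$$\mathcal P=\sum_{s\in M}\{\mathbf u\mathbf b_s^T+\mathbf a_s\mathbf v^T:\ \mathbf H^T\mathbf u=\mathbf 0,\ \mathbf H\mathbf v=\mathbf 0\}.$$

Note that $\mathcal L_M\subseteq\mathcal P$. For motions supported on $M$, equations (8) and (9) give two facts:

(P1) $\dot{\mathbf H}\perp\mathcal L+\mathcal P$;

(P2) if $s\in M$ and $\dot{\mathbf H}\perp\mathcal T_s$, then $\dot{\mathbf G}_s\in\mathcal P$.

*Step 2. We have $\mathcal T_D\cap\mathcal T_S\subseteq\mathcal L+\mathcal P$.*

The complement of $M$ is $N\setminus S$. No column $\mathbf c_s$ with $s\in D\cup S$ lies in the span of the columns indexed by $N\setminus S$. For $s\in D$ this is clear. For $s\in S$ it follows from $\mathbf c_s\ne\mathbf 0$ and the choice of $N$. So there is a $\mathbf g$ for which the numbers $\psi_r=\mathbf g^T\mathbf c_r$ have a support $M'$ with $D\cup S\subseteq M'\subseteq M$.

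Let $\mathcal Q$ be the image of $\mathcal T_{M'}$ in $\mathcal V/(\mathcal L+\mathcal P)$. On the motions supported on $M'$, consider the linear map with values

$$\Big(\sum_s\psi_s\mathbf V_s,\ \sum_s\varphi_s\mathbf V_s\Big)\in\mathcal Q\times\mathcal Q. \tag{12}$$

By (P1), $\dot{\mathbf H}$ defines a linear functional on $\mathcal Q$, which depends linearly on the motion. If this functional is zero, then (P2) and (7) show that (12) is zero. Hence the map (12) has rank at most $\dim\mathcal Q$.

The first component of (12) is already onto $\mathcal Q$. So the image of (12) is the graph of a linear operator $\Gamma$ on $\mathcal Q$. Motions supported on a single index $s$ show that $\Gamma$ acts on the image of $\mathcal T_s$ as multiplication by $\varphi_s/\psi_s$. This eigenvalue is nonzero for $s\in D$ and zero for $s\in S$. Eigenspaces for different eigenvalues are independent, so the images of $\mathcal T_D$ and $\mathcal T_S$ in $\mathcal Q$ meet only in zero. This proves Step 2.

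*Step 3. We have $\mathcal T_D\cap(\mathcal L+\mathcal P)\subseteq\mathcal P$.*

Put $\mathcal Q_0=\mathcal T_D/(\mathcal T_D\cap\mathcal P)$, and consider motions supported on $D$. By (7),

$$\sum_{s\in D}\varphi_s(\dot{\mathbf G}_s-\mathbf V_s)\in\mathcal L\cap\mathcal T_D\subseteq\mathcal L_{D\cup S}\subseteq\mathcal P .$$

By (P1), $\dot{\mathbf H}$ defines a functional on $\mathcal Q_0$. If it is zero, then (P2) shows that $\sum_s\varphi_s\mathbf V_s$ is zero in $\mathcal Q_0$. But this sum takes every value in $\mathcal Q_0$. Comparing ranks, we see that every functional on $\mathcal Q_0$ is defined by some $\dot{\mathbf H}$. By (P1), all these functionals vanish on $\mathcal T_D\cap(\mathcal L+\mathcal P)$. This proves Step 3.

*Step 4. Conclusion under* (C2a).

Steps 2 and 3 give $\mathcal T_D\cap\mathcal T_S\subseteq\mathcal P$. Every $\mathbf Y\in\mathcal P$ satisfies $\mathbf H\mathbf Y^T=\mathbf O$ and $\mathbf H^T\mathbf Y=\mathbf O$.

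Suppose $\mathbf a\in\mathcal A_D\cap\mathcal A_S$ is nonzero. Then $\mathbf a\mathbf v^T\in\mathcal T_D\cap\mathcal T_S$ for all $\mathbf v$. This gives $\mathbf H\mathbf v=\mathbf 0$ for all $\mathbf v$, contrary to $\mathbf H\ne\mathbf O$. Thus $\mathcal A_D\cap\mathcal A_S=\{\mathbf 0\}$, and likewise $\mathcal B_D\cap\mathcal B_S=\{\mathbf 0\}$.

Choose $\mathbf P$ to be the identity on $\mathcal A_S$ and zero on $\mathcal A_D$. Choose $\mathbf Q$ in the same way for $\mathcal B_S$ and $\mathcal B_D$. The map $\mathbf Y\mapsto\mathbf P\mathbf Y\mathbf Q^T$ is the identity on $\mathcal L_S$ and zero on $\mathcal T_D$. Hence $\mathcal L_F\cap\mathcal T_D=\{\mathbf O\}$.

*The case* (C2b). Let $I=2$ and $J=R\le K$. Then $\mathbf C$ has full column rank and $D=\{s\}$. The $R$ matrices $\mathbf a_r\mathbf c_r^T$ are independent. Lemma 3, with the second and third modes interchanged, therefore shows that $\mathbf B$ is nonsingular. Let $\mathbf h_1,\dots,\mathbf h_R$ be the basis dual to its columns.

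By (7), $\dot{\mathbf G}_r-\mathbf V_r\in\mathcal L$ for each $r$. Take $\mathbf V_r=\mathbf u_r\mathbf b_r^T$ with $\mathbf u_r\perp\mathbf a_r$, and postmultiply by $\mathbf h_r$. This gives $\dot{\mathbf a}_r=\mathbf u_r$. So the columns of $\mathbf A$ can be moved independently within the stratum. Two proportional columns would have to stay proportional, so there are none.

Finally, suppose $\sum_{r\ne s}\mu_r\mathbf G_r\in\mathcal T_s$. Postmultiplying by $\mathbf h_r$ shows that $\mu_r\mathbf a_r$ is a multiple of $\mathbf a_s$. Hence $\mu_r=0$. □

We call $\theta$ *proper* if $\mathbf G_1,\dots,\mathbf G_R$ are independent and $\mathbf C$ has no zero columns.

**Lemma 5.** *Under* (C2), *$dT$ is injective at every proper point of a full stratum.*

*Proof.* If $\operatorname{rank}\mathbf C<K$, Lemma 3 gives $\dim\mathcal L_0=R$, so that $\operatorname{rank}\mathbf C=R$. In either case, $\mathbf C$ has rank $p$.

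Take $\mathcal H$, $D$ and $\mathbf f$ as in Lemma 4 and its proof. Lemmas 3 and 4 give

$$\mathcal L=\mathcal L_0+(\mathcal L\cap\mathcal T_D)=\mathcal L_0+\mathcal L_D .$$

The last two spaces share the nonzero matrix $T[\mathbf f]$. Hence $R\le p+|D|-1$, that is, $|D|\ge m$. So no such $\mathcal H$ contains more than $p-1$ columns. It follows that $k_C=p$, and that every set of $m$ indices occurs as $D$.

For $r\notin D$ we have $\mathbf G_r\notin\mathcal T_D$, so $\mathbf a_r\notin\mathcal A_D$ and $\mathbf b_r\notin\mathcal B_D$. Since $R\ge m+1$, we get $k_A,k_B\ge m+1$.

Now let $\dot\theta$ be any tangent vector of $\Theta$ with $\dot T=0$. By (5), for each such $D$,

$$\sum_{s\in D}\varphi_s(\dot{\mathbf a}_s\mathbf b_s^T+\mathbf a_s\dot{\mathbf b}_s^T)\in\mathcal L\cap\mathcal T_D=\mathcal L_D .$$

Premultiply by any row vector orthogonal to $\mathcal A_D$. Since the $\mathbf b_s$ with $s\in D$ are independent, we find $\dot{\mathbf a}_s\in\mathcal A_D$. Because $k_A\ge m+1$,

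$$\bigcap_{D\ni s,\ |D|=m}\mathcal A_D=\operatorname{span}(\mathbf a_s). \tag{13}$$

The normalization now gives $\dot{\mathbf a}_s=\mathbf 0$. Likewise $\dot{\mathbf b}_s=\mathbf 0$. Then $\dot{\mathbf c}_s=\mathbf 0$, because the $\mathbf G_r$ are independent. □

**Lemma 6.** *Under* (C1) *and* (C2), *with probability 1 every local minimizer is proper.*

*Proof.* Condition (C2) implies $R\le d$, so the open strata contain proper points. Lemma 5 then gives $\dim\Theta\le dK$. Hence the sums of $R-1$ outer products form a null set. We may assume that $\underline{\mathbf X}$ is not such a sum, and that the conclusion of Lemma 2 holds. Let $\theta$ be a local minimizer.

First, no nonempty set $S$ has $\sum_{r\in S}\mathbf G_r\circ\mathbf c_r=0$. Otherwise, for $r\in S$, replace $\mathbf a_r,\mathbf b_r$ by $\mathbf P\mathbf a_r,\mathbf Q\mathbf b_r$, where $\mathbf P$ and $\mathbf Q$ are orthogonal and near the identity. The fitted array is unchanged, so we obtain further local minimizers. The residual is then orthogonal to all arrays $(\mathbf P\mathbf G_r\mathbf Q^T)\circ\mathbf w$ with $r\in S$. These span the data space, so $\underline{\mathbf X}=T(\theta)$. This is a sum of fewer than $R$ terms, which we have excluded. In particular, $\mathbf C$ has no zero columns at any local minimizer.

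Next, suppose that $\mathcal D=\{\boldsymbol\mu:\sum_r\mu_r\mathbf G_r=\mathbf O\}$ is nonzero. Take a nonzero $\boldsymbol\mu\in\mathcal D$ with minimal support $S$. Adding to $\mathbf C$ a small matrix $\boldsymbol\Delta$ with rows in $\mathcal D$ gives another local minimizer. We claim that $\boldsymbol\Delta$ can be chosen so that:

- $\mathbf C+\boldsymbol\Delta$ has rank $p$;
- its columns indexed by $S$ are not all proportional.

Each requirement says that some minor is nonzero. It therefore suffices to meet them separately, with $\boldsymbol\Delta$ of any size.

The first requirement is already met if $\operatorname{rank}\mathbf C=K$. Otherwise, Lemma 3 says that the rows of $\mathbf C$ and the space $\mathcal D$ together span $\mathbb R^R$. Keep a set of rows that is a basis for a complement of $\mathcal D$. Modulo these rows, each remaining row can be changed into any vector of $\mathcal D$. So rank $\min(K,R)$ is attained.

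If the second requirement is not already met, then $\mathbf c_r=\kappa_r\mathbf c$ for $r\in S$. Since no subsum vanishes, $(\kappa_r)_{r\in S}$ is not proportional to $(\mu_r)_{r\in S}$. We can therefore take $\boldsymbol\Delta=\mathbf w\boldsymbol\mu^T$, with $\mathbf w$ not proportional to $\mathbf c$. This proves the claim.

At the new local minimizer, choose $\mathcal H$ in Lemma 4 so that it contains some, but not all, of the columns indexed by $S$. Then

$$\sum_{r\in S\cap F}\mu_r\mathbf G_r=-\sum_{r\in S\cap D}\mu_r\mathbf G_r\in\mathcal L_F\cap\mathcal T_D=\{\mathbf O\}.$$

This contradicts the minimality of $S$. □

The last ingredient is generic uniqueness. For CP, this is essentially the result of Domanov and De Lathauwer (2015) cited above. We include a short proof along their lines, because we also need it for Indscal.

**Lemma 7.** *Under* (C2), *almost every $\theta\in\Theta$ is essentially unique.*

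*Proof.* Almost every $\theta$ is proper and has maximal k-ranks. Under (C2b), condition (2) then holds. Assume (C2a). We may drop the normalization, since it does not affect the statement.

We claim that, for almost every $\theta$,

$$\operatorname{rank}\big(\mathbf A\operatorname{diag}(\boldsymbol\lambda)\mathbf B^T\big)\ge\min\{\omega(\boldsymbol\lambda),\,m+1\}\quad\text{for all }\boldsymbol\lambda=\mathbf C^T\mathbf f. \tag{14}$$

If $\omega(\boldsymbol\lambda)\le\min(I,J)$, the rank equals $\omega(\boldsymbol\lambda)$. Otherwise, $\mathbf A\operatorname{diag}(\boldsymbol\lambda)$ or $\mathbf B\operatorname{diag}(\boldsymbol\lambda)$ has full row rank, so the map $(\mathbf A,\mathbf B)\mapsto\mathbf A\operatorname{diag}(\boldsymbol\lambda)\mathbf B^T$ is a submersion. The matrices of rank at most $m$ have codimension $(I-m)(J-m)\ge p$. For fixed $\mathbf C$, the unit vectors $\boldsymbol\lambda$ in (14) have only $p-1$ degrees of freedom. Hence the pairs $(\mathbf A,\mathbf B)$ that violate (14) form a null set, which proves the claim.

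Let $T(\theta')=T(\theta)$. The slices span $p$ dimensions, so $\operatorname{rank}\mathbf C'=p$. By (14),

$$\omega(\mathbf C'^T\mathbf f)\le R-\operatorname{rank}\mathbf C'+1\quad\text{implies}\quad\omega(\mathbf C^T\mathbf f)\le\omega(\mathbf C'^T\mathbf f).$$

Kruskal's permutation lemma states that this implication, together with $k_C\ge2$, forces $\mathbf C'$ to equal $\mathbf C$ up to permutation and nonzero scaling of columns (Kruskal, 1977; Stegeman & Sidiropoulos, 2007). So we may take $\mathbf C'=\mathbf C$.

For every set $D$ of $m$ indices, we then have $\sum_{s\in D}\varphi_s\mathbf G_s=\sum_{s\in D}\varphi_s\mathbf G_s'$ with all $\varphi_s\neq0$. This matrix has rank $m$, so $\mathbf a_s'\in\mathcal A_D$ and $\mathbf b_s'\in\mathcal B_D$ for $s\in D$. By (13) and its analogue for $\mathbf B$, each $\mathbf G_s'$ is a multiple of $\mathbf G_s$. Independence of the $\mathbf G_s$ gives $\mathbf G_s'=\mathbf G_s$. □

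*Proof of Theorem 1.* Let $\Theta^\circ$ be the open set on which $dT$ is injective. By Lemmas 2, 5 and 6, almost surely all local minimizers lie in $\Theta^\circ$.

Let $\mathcal M$ be the set of pairs $(\theta,\underline{\mathbf X})$ for which $\theta\in\Theta^\circ$ is a stationary point of $\ell$. Stationarity means that $\underline{\mathbf X}-T(\theta)$ is orthogonal to the image of $dT$. So $\mathcal M$ is a smooth bundle of affine spaces over $\Theta^\circ$, of total dimension $dK$. The part of $\mathcal M$ above $\mathcal N$ is a null set. Its projection to the data space, which also has dimension $dK$, is therefore null. This proves (i). Applying (i) to the exceptional set of Lemma 7 gives (ii).

For (iii), we use the classical focal point argument (Milnor, 1963, Section 6). By Sard's theorem, $\underline{\mathbf X}$ is almost surely a regular value of the projection of $\mathcal M$. The tangent vectors of $\mathcal M$ that project to zero are exactly the null vectors of the Hessian of $\ell$. So the Hessian is nonsingular, and hence positive definite, at every local minimizer. The local minimizers thus form a discrete semialgebraic set, and such a set is finite.

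For (iv), note that $\delta(\underline{\mathbf Y})=\inf_\theta\|\underline{\mathbf Y}-T(\theta)\|^2$ is locally Lipschitz. It is therefore almost surely differentiable at $\underline{\mathbf X}$. If $\theta$ is a global minimizer, then $\|\underline{\mathbf Y}-T(\theta)\|^2-\delta(\underline{\mathbf Y})$ has a minimum at $\underline{\mathbf Y}=\underline{\mathbf X}$. Hence $T(\theta)=\underline{\mathbf X}-\tfrac12\nabla\delta(\underline{\mathbf X})$. So all global minimizers have the same fitted array, and (ii) applies. □

For $K\ge R$, the bound cannot be improved. The reason is the known excess of rank-1 matrices in subspaces of dimension above $(I-1)(J-1)$; see Bocci et al. (2014) and, for real subspaces, Ranestad, Seigal, and Wang (2024).

**Theorem 2.** *If $K\ge R$ and* (C2) *fails, then on a nonempty open set of data, $\ell$ has a global minimizer that is not essentially unique.*

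*Proof.* If $R>d$, every array is fitted exactly with $d$ components. A further component with $\mathbf c_r=\mathbf 0$ is then arbitrary. So let $R\le d$. Put $n=I+J-2$ and $R_0=d-n=(I-1)(J-1)+1$. By (3), either $R>R_0$, or $R=R_0$ and $I,J\ge3$.

Call a rank-1 matrix $\mathbf G$ in a subspace $\mathcal U$ *transversal* if $\mathcal U$ and the tangent space (4) at $\mathbf G$ together span $\mathcal V$. The implicit function theorem then applies. Every subspace near $\mathcal U$, of the same dimension, contains a manifold of rank-1 matrices near $\mathbf G$, of dimension $\dim\mathcal U-R_0+1$.

Take $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^I$ and $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^J$ in general position, and put

$$\mathcal U^*=\{\mathbf Y:\ \mathbf y_i^T\mathbf Y\mathbf z_i=0,\ i=1,\dots,n\}.$$

Each set $N$ of $I-1$ indices gives a rank-1 matrix $\mathbf G_N=\mathbf a\mathbf b^T$ in $\mathcal U^*$, where $\mathbf a\perp\mathbf y_i$ for $i\in N$ and $\mathbf b\perp\mathbf z_i$ for $i\notin N$. No two of these matrices are proportional. On the tangent space (4) at $\mathbf G_N$, the $n$ defining functionals are nonzero multiples of $\mathbf y_i^T\mathbf u$ for $i\in N$, and of $\mathbf z_i^T\mathbf v$ for $i\notin N$. These are independent. Hence $\dim\mathcal U^*=R_0$, and every $\mathbf G_N$ is transversal.

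Fix $N_0$, and consider it together with the $(I-1)(J-1)$ sets obtained by exchanging one $i\in N_0$ for one $j\notin N_0$. Among the corresponding matrices, $\mathbf y_i^T\mathbf G_N\mathbf z_j$ is nonzero only for that particular exchange. So these $R_0$ matrices form a basis of $\mathcal U^*$.

If $R=R_0$, put $\mathcal U=\mathcal U^*$. Since $I,J\ge3$, there is a further matrix $\mathbf G_N$ outside this basis. If $R>R_0$, let $\mathcal U$ be spanned by $R$ generic rank-1 matrices. Each of them is transversal, because the example shows that this already holds for generic sets of $R_0$ rank-1 matrices. In both cases, every $R$-dimensional subspace near $\mathcal U$ has two bases of rank-1 matrices that differ by more than order and scale.

Since $K\ge R$, there is an array whose slices span $\mathcal U$. Let $\underline{\mathbf X}$ be near this array, and unfold it to a $d\times K$ matrix. The best rank-$R$ approximation of this matrix has a column space near $\mathcal U$. It can therefore be written as $T(\theta)$ in two essentially different ways. Both are global minimizers, because every $T(\theta)$ unfolds to a matrix of rank at most $R$. □

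## 3. Almost Sure Uniqueness of Fitted Indscal Solutions

Arrays with symmetric slices form a null set in $\mathbb R^{I\times I\times K}$, and Indscal minimizes over a smaller parameter set than CP. So Theorem 1 does not apply to Indscal, but its proof can be adapted. In this section $\theta=(\mathbf A,\mathbf C)$, and $\mathcal V$ is the space of symmetric $I\times I$ matrices, of dimension $d=I(I+1)/2$.

**Theorem 3.** *If* (D1) *and* (D2) *hold, then conclusions* (i)–(iv) *of Theorem 1 hold for Indscal with probability 1. In* (ii), *uniqueness holds even among CP decompositions without the constraint $\mathbf B=\mathbf A$. If $K\ge R$ and* (D2) *fails, then on a nonempty open set of arrays with symmetric slices, there is a global minimizer that is not essentially unique.*

Table 1 lists the resulting bounds for $K\ge R$.

TABLE 1.
Largest number of Indscal components when $K\ge R$.

| $I$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
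|---|---|---|---|---|---|---|---|---|
| Stegeman et al. (2006), random $\mathbf A$ | 2 | 4 | 6 | 10 | 15 | 20 | 26 | 33 |
| Theorem 3, random data (best possible) | 2 | 4 | 6 | 10 | 15 | 21 | 28 | 36 |

We keep the definitions of Section 2, with $\mathbf b_r=\mathbf a_r$ and $\mathbf v=\mathbf u$. Thus $\mathbf G_r=\mathbf a_r\mathbf a_r^T$ and $\mathcal T_r=\{\mathbf u\mathbf a_r^T+\mathbf a_r\mathbf u^T\}$. A symmetric matrix $\mathbf H$ is orthogonal to $\mathcal T_r$ exactly when $\mathbf H\mathbf a_r=\mathbf 0$. Equations (5)–(7) and Lemmas 2 and 3 hold with the same proofs.

**Lemma 8.** *Lemma 4 holds for Indscal, with* (D2) *in place of* (C2).

*Proof.* Under (D2a), repeat Steps 1–4 with symmetric $\mathbf H$ and $\mathbf H_1$. Two points change.

In Step 1, the symmetric matrices that annihilate $m$ given vectors form a space of dimension at least $(I-m)(I-m+1)/2$. By (D2a), this is at least $p$, as required.

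In Step 4, a nonzero $\mathbf a\in\mathcal A_D\cap\mathcal A_S$ gives $\mathbf Y=\mathbf a\mathbf u^T+\mathbf u\mathbf a^T\in\mathcal P$ for all $\mathbf u$. Since $\mathbf H\mathbf a=\mathbf 0$, we get $\mathbf O=\mathbf H\mathbf Y=\mathbf H\mathbf u\mathbf a^T$. This again contradicts $\mathbf H\ne\mathbf O$, and the step ends with $\mathbf Q=\mathbf P$.

Under (D2b), $\mathbf C$ has full column rank. By (7), $\dot{\mathbf G}_s-\mathbf V_s\in\mathcal L\cap\mathcal T_s$ for every motion and every $s$. We claim that $k_A=I$. If not, we may assume that $\sum_{s\le I}\gamma_s\mathbf a_s=\mathbf 0$ with $\boldsymbol\gamma\ne\mathbf 0$. Let $\mathbf n\ne\mathbf 0$ be orthogonal to $\mathbf a_1,\dots,\mathbf a_I$.

Since $R\le I+1$, at most one column of $\mathbf A$ is not orthogonal to $\mathbf n$. Hence any $\mathbf Y\in\mathcal L$ with $\mathbf n^T\mathbf Y\mathbf n=0$ satisfies $\mathbf Y\mathbf n=\mathbf 0$. This applies to $\mathbf Y=\dot{\mathbf G}_s-\mathbf V_s$ for $s\le I$. With $\mathbf V_s=\mathbf u_s\mathbf a_s^T+\mathbf a_s\mathbf u_s^T$, it gives $\mathbf n^T\dot{\mathbf a}_s=\mathbf n^T\mathbf u_s$. So these $I$ numbers can be chosen freely.

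On the other hand, $\boldsymbol\gamma$ extends along the stratum, and differentiation gives $\sum_{s\le I}\gamma_s\mathbf n^T\dot{\mathbf a}_s=0$. This contradiction proves the claim.

Now $D=\{s\}$. Project the other columns onto the orthogonal complement of $\mathbf a_s$. We obtain either one nonzero vector in a line, or three pairwise nonproportional vectors in a plane. In both cases, their outer squares are independent. The same projection, applied on both sides, annihilates $\mathcal T_s$. Hence $\mathcal L_F\cap\mathcal T_s=\{\mathbf O\}$. □

*Proof of Theorem 3.* Given Lemma 8, the proof of Lemma 5 is unchanged. In Lemma 6 we take $\mathbf Q=\mathbf P$, and note that the matrices $(\mathbf P\mathbf a_r)(\mathbf P\mathbf a_r)^T$ span $\mathcal V$.

In Lemma 7, the cases (D2b) follow from (2). Under (D2a), the map $\mathbf A\mapsto\mathbf A\operatorname{diag}(\boldsymbol\lambda)\mathbf A^T$ is a submersion into $\mathcal V$ whenever $\mathbf A\operatorname{diag}(\boldsymbol\lambda)$ has full row rank. The symmetric matrices of rank at most $m$ have codimension $(I-m)(I-m+1)/2\ge p$. So (14) holds for almost every $(\mathbf A,\mathbf C)$. The rest of that proof does not require $\mathbf B'=\mathbf A'$. Conclusions (i)–(iv) now follow as in Theorem 1.

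For the converse, we follow the proof of Theorem 2 with $n=I-1$ and $R_0=I(I-1)/2+1$. If $K\ge R$ and (D2) fails, then either $R>R_0$, or $R=R_0$ and $I\ge4$.

Let $\mathcal U^*$ consist of the symmetric matrices with constant diagonal. It has dimension $R_0$, and it contains the $2^{I-1}$ matrices $\mathbf a\mathbf a^T$ with $\mathbf a\in\{-1,1\}^I$. These matrices span $\mathcal U^*$: their average is the identity, and for $i\ne j$ the average of $a_ia_j\mathbf a\mathbf a^T$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Each of them is transversal, because $\mathbf u\mathbf a^T+\mathbf a\mathbf u^T$ can have any diagonal. Finally, $2^{I-1}>R_0$ for $I\ge4$. The remainder of the proof of Theorem 2 applies unchanged. □

## 4. Discussion

Under (C2) or (D2), component matrices fitted to continuously distributed data may be treated as continuously distributed themselves. More precisely, any measurable rule that selects a local minimizer yields a distribution with a density on $\Theta$, conditional on a minimizer being selected. The model need not be correct, the noise need not be small, and the minimum need not be global. For $K\ge R$, Theorems 1–3 determine exactly for which $R$ least squares solutions are unique for almost all data. The sufficiency proofs use the norm in (1) only as a Euclidean norm on the data space. They therefore also cover generalized least squares with a fixed positive definite weight matrix.

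Conclusion (iii) has an algorithmic consequence. Uschmajew (2012) proved local linear convergence of alternating least squares for CP, assuming that the Hessian at the minimizer is positive definite apart from the scaling directions. Under (C1) and (C2), this assumption holds almost surely at every local minimizer. Hu and Ye (2025) obtain generic linear convergence for least squares over smooth varieties, and apply it to approximations with orthogonality constraints. For unconstrained CP, the singular points must first be excluded, and this is what Lemmas 2–6 accomplish.

The results have three limits. First, they concern minimizers and not all stationary points. Splitting a best rank-1 approximation into $R$ equal terms gives a nonunique stationary point for every data array.

Second, they do not assert that a minimizer exists. Over the reals, the infimum can fail to be attained on a set of positive measure (De Silva & Lim, 2008), and the components then diverge. Our theorems do not describe such sequences.

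Third, for $K<R$ we do not claim that our conditions are necessary. For cubic arrays, generic uniqueness is known for $R$ of order $n^2$ (Chiantini & Ottaviani, 2012), while (C2) stops below $2n$. Whether fitted solutions are almost surely unique throughout that larger range remains open.
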